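# A short proof of consistency of stepdown selection in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furmańczyk (2016) stated that stepdown procedures applied to Bühlmann's Ridge p-values select the true variables of a high-dimensional Gaussian linear model with probability tending to one. We give a short, self-contained proof under the same assumptions. The shrinkage bias of the Ridge estimator is written as one small translation of the error vector, after which a union bound suffices. We also show that the non-Gaussian version of the theorem is false as stated, and we prove it under an additional condition on the design.

*2020 Mathematics Subject Classification*: Primary 62J15; Secondary 62J07.

*Key words and phrases*: variable selection, stepdown procedure, Ridge regression, familywise error rate, total variation.

## 1. Introduction

When a regression has far more predictors than observations, one way to choose among them is to test every coefficient and keep the significant ones. We study this method in the model

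$$\mathbb Y=\mathbb X\beta+\varepsilon. \tag{1}$$

Here $\mathbb X$ is a deterministic $n\times p$ matrix, $p/n\to\infty$, and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The set $I_0=\{j:\beta_j\ne0\}$ has fixed size $p_0$, and $I_1$ is its complement.

Write $\hat\Sigma=\mathbb X'\mathbb X/n$ and let $\mu$ be its smallest non-zero eigenvalue. Let $P$ be the orthogonal projection onto the row space of $\mathbb X$, and put $\theta=P\beta$. The Ridge estimator with parameter $\lambda=\lambda_n>0$ is

$$\hat\beta=M\mathbb Y,\qquad M=(\hat\Sigma+\lambda\mathbf I)^{-1}\mathbb X'/n.$$

Bühlmann [2] corrects it by means of an initial estimator $\hat\beta_{\rm int}$, such as the Lasso [13]:

$$\hat\beta_{{\rm corr},j}=\hat\beta_j-\sum_{k\ne j}P_{j,k}\hat\beta_{{\rm int},k}. \tag{2}$$

The normalizing quantities are

$$\Omega=nMM'=(\hat\Sigma+\lambda\mathbf I)^{-1}\hat\Sigma(\hat\Sigma+\lambda\mathbf I)^{-1},\qquad a_{n,j}=\sqrt n\,\sigma^{-1}\Omega_{j,j}^{-1/2},$$

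where, as in [2] and [8], $\Omega_{\min}:=\min_j\Omega_{j,j}>0$. Let $w_j'$ be the $j$th row of $M$ multiplied by $a_{n,j}$. Then $\|w_j\|_2=1/\sigma$, so $w_j'\varepsilon$ has variance one.

The following two assumptions are those of [2] and [8].

**(A)** The constants $\Delta_{j,n}>0$ are such that $\mathbb P(A_n)\to1$, where

$$A_n=\bigcap_{j=1}^p\Big\{\Big|a_{n,j}\sum_{k\ne j}P_{j,k}(\hat\beta_{{\rm int},k}-\beta_k)\Big|\le\Delta_{j,n}\Big\}.$$

**(B)** The Ridge parameter is so small that

$$r_n:=\frac{\sqrt n\,\lambda\|\theta\|_2}{\sigma\mu\,\Omega_{\min}^{1/2}}\to0.$$

With $\Phi$ the standard normal distribution function, the hypothesis $H_j:\beta_j=0$ receives the p-value

$$\pi_j=2\big(1-\Phi((a_{n,j}|\hat\beta_{{\rm corr},j}|-\Delta_{j,n})_+)\big).$$

A *stepdown procedure*, such as Holm's [9], is specified by thresholds $0<\alpha_1\le\dots\le\alpha_p<1$, which may depend on $n$. It goes through the ordered p-values $\pi_{(1)}\le\dots\le\pi_{(p)}$ and rejects the corresponding hypotheses for as long as $\pi_{(k)}\le\alpha_k$. Let $\hat I$ be the set of rejected indices and $V=|\hat I\cap I_1|$. The procedure is *consistent* if $\mathbb P(\hat I=I_0)\to1$.

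A p-value at most $\alpha_1$ always leads to rejection, and one above $\alpha_p$ never does. With $z_k=\Phi^{-1}(1-\alpha_k/2)$, this says

$$\{j:a_{n,j}|\hat\beta_{{\rm corr},j}|\ge\Delta_{j,n}+z_1\}\subset\hat I\subset\{j:a_{n,j}|\hat\beta_{{\rm corr},j}|\ge\Delta_{j,n}+z_p\}. \tag{3}$$

We need nothing else about the procedure.

Consistent selection by multiple testing was studied by Bunea, Wegkamp and Auguste [3], and for stepdown procedures by Furmańczyk [6], [7]. Our subject is the main theorem of Furmańczyk [8, Theorem 2]. The only earlier argument for it that we know is the original one. That argument combines a consistency criterion based on ordered p-values ([3], [6], [7]) with Bühlmann's decomposition of (2) and his bound on each coordinate of the Ridge bias ([2, Propositions 1–2], building on Shao and Deng [12]). The extension of Bühlmann's method to mixed models [10] also treats the bias coordinate by coordinate.

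We instead use the exact identity $\hat\beta=\theta+M(\varepsilon-v)$, in which $v$ is deterministic and $\|v\|_2\le\sigma r_n$. Translating a Gaussian error vector by $v$ changes the probability of any event by at most $r_n$. The bias is thus removed from all $p$ tests at once. Discarding a small Gaussian shift in total variation is a classical device (see e.g. [1]); our contribution is the observation that it applies under (B).

Section 2 states the Gaussian results (Proposition 1, Theorem 2). It then gives a counterexample to the non-Gaussian statements of [8] (Example 5) and corrected versions of them (Proposition 6, Theorem 7). The proofs are in the Appendix and use no result from the papers cited.

## 2. Main results

### 2.1. Gaussian model

In this subsection $\varepsilon\sim N_n(0,\sigma^2\mathbf I)$. The remaining assumptions of [8] are:

**(C)** $p\alpha_p\to0$.

**(D)** There is $c\in(0,1/2)$ such that $n^{1/2-c}-z_1\to\infty$ and, for all $j\in I_0$,

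$$|P_{j,j}\beta_j|\ge n^{-c},\qquad a_{n,j}>\sqrt n,\qquad \Delta_{j,n}=\mathcal O(1).$$

**Proposition 1.** *For every $n$ and every stepdown procedure,*

$$\mathbb P(V\ge1)\le p\alpha_p+\mathbb P(A_n^c)+r_n.$$

Under (A) and (B) the last two terms tend to zero, so this contains [8, Proposition 1].

**Theorem 2** ([8, Theorem 2]). *If the errors in* (1) *are Gaussian and* (A)–(D) *hold, then $\mathbb P(\hat I=I_0)\to1$.*

**Remark 3.** Both results hold for every selection rule satisfying (3). In particular, they cover stepup procedures and data-dependent thresholds lying in $[\alpha_1,\alpha_p]$.

**Remark 4.** Treating all tests together also closes a gap. In [8], the bound $\mathbb P(\pi_j\le\alpha_p)\le\alpha_p$ for $j\in I_1$ is obtained by dropping the event $A_n^c$ and a standardized bias $\delta=o(1)$. It is then multiplied by $p$. However, (A) does not give $p\,\mathbb P(A_n^c)\to0$. Moreover, for $\delta>0$,

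$$\frac{1-\Phi(z_p-\delta)}{1-\Phi(z_p)}\ge e^{\delta z_p-\delta^2/2},$$

which is unbounded if $\delta\to0$ slowly. In Proposition 1, neither error term is multiplied by $p$.

### 2.2. Non-Gaussian model

Now the errors have a fixed distribution with $\mathbb E|\varepsilon_1|^3<\infty$. For this case, (B) is strengthened in [8] to

**(B₁)** $p\,r_n\to0$.

Proposition 7 of [8] asserts that (A), (B₁), (C) imply $\mathbb P(V\ge1)\to0$. Theorem 8 of [8] asserts consistency when (D) is added. Both statements fail, even for symmetric errors with all moments finite.

**Example 5.** Let $p=n^2$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and take

$$\mathbb X=\sqrt n\,(e_1,\dots,e_{n-1},e_n,\dots,e_n),\qquad\beta=(1,0,\dots,0)',$$

where $e_n$ occurs $m=p-n+1$ times. Put $\lambda=n^{-5}$, and $\Delta_{j,n}=1$, $\alpha_j=p^{-3/2}$ for all $j$. These are the Bonferroni thresholds of [8, Example 6(c)]. Let $\hat\beta_{\rm int}$ be a Lasso estimator with parameter $2\sqrt{\log(p)/n}$. Let the errors have the Laplace distribution with variance one.

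Then (A), (B₁), (C) and (D) hold, but $\mathbb P(V\ge1)\to1$.

In this example $n-2$ of the null statistics are single errors, so no averaging takes place. We exclude this by limiting the weight of each observation.

**(E)** With $d_i=\max_{j\in I_1}|w_{j,i}|$, we have $(\log p)^{3/2}\sum_{i=1}^nd_i^3\to0$.

Once (E) is assumed, (B) no longer needs to be strengthened.

**Proposition 6.** *If $\mathbb E|\varepsilon_1|^3<\infty$ and* (A)–(C), (E) *hold, then $\mathbb P(V\ge1)\to0$.*

**Theorem 7.** *If $\mathbb E|\varepsilon_1|^3<\infty$ and* (A)–(E) *hold, then $\mathbb P(\hat I=I_0)\to1$. The conclusion $\mathbb P(I_0\subset\hat I)\to1$ requires only finite variance and* (A), (B), (D).

**Remark 8.** Condition (E) holds if $\max_id_i=\mathcal O(\sqrt{\log(p)/n})$ and $\log p=o(n^{1/6})$. For a concrete case, replace $(e_i)$ in Example 5 by an orthonormal basis $(q_i)$ with entries $\mathcal O(n^{-1/2})$, such as the discrete cosine basis. This leaves $\hat\Sigma$ unchanged, and (A)–(D) are verified in the same way, with $q_n'\varepsilon$ in place of $\varepsilon_n$. Now $w_j=q_{\min(j,n)}$, so (E) holds too.

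## 3. Appendix

*Proof of Proposition 1.* The vector $\theta$ lies in the row space of $\mathbb X$, which is the range of $\hat\Sigma$. Hence $\theta=\hat\Sigma u$ for some $u$ with $\|u\|_2\le\|\theta\|_2/\mu$. Put $v=\lambda\mathbb Xu$. Since $\mathbb X\beta=\mathbb X\theta$,

$$M(\mathbb X\beta+v)=(\hat\Sigma+\lambda\mathbf I)^{-1}(\hat\Sigma\theta+\lambda\theta)=\theta,$$

that is, $\hat\beta=P\beta+M(\varepsilon-v)$. Inserting this in (2) shows that on $A_n$, for all $j$,

$$\big|a_{n,j}\hat\beta_{{\rm corr},j}-a_{n,j}P_{j,j}\beta_j-w_j'(\varepsilon-v)\big|\le\Delta_{j,n}. \tag{4}$$

The non-zero eigenvalues of $\Omega$ have the form $s/(s+\lambda)^2$ with $s\ge\mu$. Thus $\Omega_{\min}\le1/\mu$, and

$$\|v\|_2^2=n\lambda^2u'\theta\le n\lambda^2\|\theta\|_2^2/\mu=\sigma^2r_n^2\,\mu\,\Omega_{\min}\le\sigma^2r_n^2. \tag{5}$$

Let $K=\{x\in\mathbb R^n:\max_{j\in I_1}|w_j'x|\ge z_p\}$. By (3) and (4),

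$$\mathbb P(V\ge1)\le\mathbb P(A_n^c)+\mathbb P(\varepsilon-v\in K). \tag{6}$$

Normality enters only now. Each $w_j'\varepsilon$ is standard normal, so $\mathbb P(\varepsilon\in K)\le p\alpha_p$. The density of $\varepsilon-v$ exceeds that of $\varepsilon$ exactly on $\{x:v'x<-\|v\|_2^2/2\}$. The difference of the two laws is therefore largest on this set, and for every Borel set $B$,

$$\mathbb P(\varepsilon-v\in B)-\mathbb P(\varepsilon\in B)\le\Phi\Big(\frac{\|v\|_2}{2\sigma}\Big)-\Phi\Big(-\frac{\|v\|_2}{2\sigma}\Big)\le r_n. \tag{7}$$

Taking $B=K$ completes the proof. ∎

*Proof of Theorem 2.* Proposition 1 and (A)–(C) give $\mathbb P(V\ge1)\to0$. For $j\in I_0$, condition (D) gives

$$t_j:=a_{n,j}|P_{j,j}\beta_j|-2\Delta_{j,n}-z_1\ge n^{1/2-c}-z_1-\mathcal O(1)\to\infty.$$

If $A_n$ occurs and $j\notin\hat I$, then $|w_j'(\varepsilon-v)|>t_j$ by (3) and (4). The second moment of $w_j'(\varepsilon-v)$ is $1+(w_j'v)^2\le1+r_n^2$, by (5). Since $p_0$ is fixed, Markov's inequality yields, for large $n$,

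$$\mathbb P(I_0\not\subset\hat I)\le\mathbb P(A_n^c)+(1+r_n^2)\sum_{j\in I_0}t_j^{-2}\to0.\qquad∎ \tag{8}$$

The Gaussian theorem is now proved. The remaining proofs concern only Section 2.2.

*Proof of the claims in Example 5.* Let $\mathbf J$ be the $m\times m$ matrix of ones. In block diagonal form,

$$\hat\Sigma=\mathbf I_{n-1}\oplus\mathbf J,\qquad P=\mathbf I_{n-1}\oplus\frac{\mathbf J}{m},\qquad\Omega=\frac{\mathbf I_{n-1}}{(1+\lambda)^2}\oplus\frac{\mathbf J}{(m+\lambda)^2}.$$

So $\mu=1$, $\theta=\beta$, and $p\,r_n=n^{-5/2}(m+\lambda)\to0$, which is (B₁). Condition (C) holds because $p\alpha_p=1/n$.

The bound $2(1-\Phi(z))\le e^{-z^2/2}$ for $z\ge0$ gives $z_1\le\sqrt{6\log n}$. Also $P_{1,1}\beta_1=1$ and $a_{n,1}=\sqrt n(1+\lambda)$. Hence (D) holds with $c=1/4$.

The Lasso minimizes $\|\mathbb Y-\mathbb Xb\|_2^2/n+2\sqrt{\log(p)/n}\,\|b\|_1$. The part of this criterion involving $b_n,\dots,b_p$ is

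$$\Big(\frac{\varepsilon_n}{\sqrt n}-\sum_{k\ge n}b_k\Big)^2+2\sqrt{\frac{\log p}{n}}\sum_{k\ge n}|b_k|\ \ge\ \frac{\varepsilon_n^2}{n}+\frac{2(\sqrt{\log p}-|\varepsilon_n|)}{\sqrt n}\sum_{k\ge n}|b_k|,$$

with equality when these coordinates are zero. On the event $\{|\varepsilon_n|<\sqrt{\log p}\}$ we therefore have $\hat\beta_{{\rm int},k}=0$ for all $k\ge n$, and every sum in the definition of $A_n$ vanishes. This event has probability tending to one, which proves (A).

Finally, $a_{n,j}\hat\beta_{{\rm corr},j}=\varepsilon_j$ for $2\le j\le n-1$, and $\mathbb P(|\varepsilon_j|\ge t)=e^{-\sqrt2\,t}$ for $t\ge0$. By (3) and independence,

$$\mathbb P(V=0)\le\exp\Big(-(n-2)\,e^{-\sqrt2\,(1+\sqrt{6\log n})}\Big)\to0.\qquad∎$$

The step that fails in the proof of [8, Proposition 7] is the use of the bias bound $\lambda\|\theta\|_2/\mu$ as a bound for the entries of $M$. In Example 5 that bound equals $n^{-5}$, whereas $M_{2,2}=n^{-1/2}/(1+\lambda)$.

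*Proof of Proposition 6.* We apply Lindeberg's replacement method [11] to a function of a sum of exponentials. Smoothing a maximum in this way follows Chatterjee [4] and Chernozhukov, Chetverikov and Kato [5].

Let $z=\min(z_p,2\sqrt{\log p})$. By (C), $p(1-\Phi(z))\le p\alpha_p+1/p\to0$. Define

$$S(x)=\sum_{j\in I_1}\sum_{s=\pm1}e^{2z(s\,w_j'x-z)},\qquad f=\frac S{1+S}.$$

Then $0\le f\le\min(1,S)$, and $f\ge1/2$ on $K$. Since (4)–(6) do not require normality, it suffices to prove $\mathbb Ef(\varepsilon-v)\to0$.

Let $g\sim N_n(0,\sigma^2\mathbf I)$ be independent of $\varepsilon$. For a standard normal $Z$, completing the square gives

$$\mathbb E\min(1,e^{2z(Z-z)})=\mathbb P(Z\ge z)+\mathbb P(Z+2z<z)=2(1-\Phi(z)).$$

As $t\mapsto\min(1,t)$ is subadditive on $[0,\infty)$, we get $\mathbb Ef(g)\le4p(1-\Phi(z))\to0$. Apply (7) to $g$ and the sets $\{f>t\}$, and integrate over $t\in(0,1)$. This gives

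$$\mathbb Ef(g-v)\le\mathbb Ef(g)+r_n\to0.$$

It remains to replace $g$ by $\varepsilon$. We have $|\partial_i^kS|\le(2zd_i)^kS$ and

$$\partial_i^3f=\frac{\partial_i^3S}{(1+S)^2}-\frac{6\,\partial_iS\,\partial_i^2S}{(1+S)^3}+\frac{6(\partial_iS)^3}{(1+S)^4},$$

so $|\partial_i^3f|\le13(2zd_i)^3$. Exchange $g_i$ for $\varepsilon_i$, one coordinate at a time. At the $i$th exchange, expand $x\mapsto f(x-v)$ to second order in $x_i$ about $0$. The polynomial terms have equal expectations, because $g_i$ and $\varepsilon_i$ have the same first two moments and are independent of the other coordinates. Summing the remainders, we obtain

$$|\mathbb Ef(\varepsilon-v)-\mathbb Ef(g-v)|\le\frac{13}{6}\big(\mathbb E|\varepsilon_1|^3+\mathbb E|g_1|^3\big)(2z)^3\sum_{i=1}^nd_i^3.$$

The right side tends to zero by (E), since $z\le2\sqrt{\log p}$. ∎

*Proof of Theorem 7.* The derivation of (8) used only (A), (B), (D) and the first two moments of the errors. This proves the second assertion. Combining it with Proposition 6 proves the first. ∎

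## References

[1] L. D. Brown and M. G. Low, *Asymptotic equivalence of nonparametric regression and white noise*, Ann. Statist. 24 (1996), 2384–2398.

[2] P. Bühlmann, *Statistical significance in high-dimensional linear models*, Bernoulli 19 (2013), 1212–1242.

[3] F. Bunea, M. H. Wegkamp and A. Auguste, *Consistent variable selection in high dimensional regression via multiple testing*, J. Statist. Plann. Infer. 136 (2006), 4349–4364.

[4] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213 (2005).

[5] V. Chernozhukov, D. Chetverikov and K. Kato, *Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors*, Ann. Statist. 41 (2013), 2786–2819.

[6] K. Furmańczyk, *Selection in parametric models via some stepdown procedures*, Appl. Math. (Warsaw) 41 (2014), 81–92.

[7] K. Furmańczyk, *On some stepdown procedures with application to consistent variable selection in linear regression*, Statistics 49 (2015), 614–628.

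[8] K. Furmańczyk, *Variable selection using stepdown procedures in high-dimensional linear models*, Appl. Math. (Warsaw) 43 (2016), 157–172.

[9] S. Holm, *A simple sequentially rejective multiple test procedure*, Scand. J. Statist. 6 (1979), 65–70.

[10] L. Lin, M. Drton and A. Shojaie, *Statistical significance in high-dimensional linear mixed models*, arXiv:1912.07578 (2019).

[11] J. W. Lindeberg, *Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung*, Math. Z. 15 (1922), 211–225.

[12] J. Shao and X. Deng, *Estimation in high-dimensional linear models with deterministic design matrices*, Ann. Statist. 40 (2012), 812–831.

[13] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B 58 (1996), 267–288.
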